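\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\DeclareMathOperator{\re}{Re}

\title{Large-data relaxation and infinite-horizon control\\ of a nonlinear kinetic Fokker-Planck equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kinetic flocking equation of Duan, Fornasier and Toscani is studied in the whole space $\R^d$, for a bounded even communication kernel with finite second moment (third moment if $d=1$). The Maxwellian is shown to be globally asymptotically stable in the natural weighted $L^2$ space, within the class of nonnegative weak solutions obeying an entropy inequality. Such solutions exist for all nonnegative data in this space, which may be large, rough and contain vacuum. Spatially integrable perturbations decay like $t^{-d/4}$ in every dimension, and this rate is sharp unless the excess mass and the total momentum both vanish. The result includes $d=1$, where the nonlinearity is critical for the decay. For positive kernels, a quadratic infinite-horizon control problem is shown to be solvable for all these integrable perturbations if $d\ge3$. If $d\le2$, the control profile is localized and the excess mass is not zero, then no control has finite cost.
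\end{abstract}

{\bf Keywords:} nonlinear kinetic Fokker-Planck equation, hypocoercivity, large data, optimal decay, infinite-horizon control\\

{\bf MSC codes:} 35Q84, 35B40, 35Q92, 49J20

\section{Introduction}

This paper is concerned with the long-time behavior of the kinetic flocking equation
\begin{equation}\label{eq:f}
\begin{aligned}
\partial_tf+v\cdot\nabla_xf+U*j\cdot\nabla_vf&=U*\rho\;\nabla_v\cdot(\nabla_vf+vf)+u\,\alpha\cdot\nabla_vf,\\
f(0)&=f_0,
\end{aligned}
\end{equation}
on $\R^d\times\R^d$. Here $\rho=\int f\dd v$ and $j=\int vf\dd v$, the scalar function $u=u(t)$ is a control, and $\alpha=\alpha(x)$ is a vector field in $L^2\cap L^\infty$. For $u=0$ this is the model of Duan, Fornasier and Toscani \cite{DFT}. It describes Cucker-Smale agents \cite{CS,HT} under a noise whose strength grows with the local density. The following is assumed throughout.

\begin{assumption}\label{ass:U}
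The kernel $U\in L^1(\R^d)\cap L^\infty(\R^d)$ is nonnegative and even, $\int U\dd x=1$, and $\int|x|^2U\dd x<\infty$. If $d=1$, also $\int|x|^3U\dd x<\infty$.
\end{assumption}

No smoothness of $U$ is required, and $U$ may have compact support. The Maxwellian $\mu(v)=(2\pi)^{-d/2}e^{-|v|^2/2}$ is a steady state of infinite mass, and we ask whether it attracts all of its perturbations.

The main theorem of \cite{DFT} gives convergence at the rate $t^{-d/4}$ for $d\ge3$ and integrable perturbations which are small in a Sobolev space of high order. A similar result for local alignment is in \cite{Choi}, and weak solutions of related models are constructed in \cite{KMT}. For large data on the torus, Shvydkoy \cite{Shv22,Shv24,Shv} proved exponential relaxation, most recently without a no-vacuum condition. That theory uses finite mass and a spectral gap, and both are missing here. Linear kinetic equations in the whole space are treated in \cite{BDMMS,DLNZ}. At large scales, \eqref{eq:f} behaves like a viscous isothermal gas. For such fluids, the classical one-dimensional decay theory \cite{Kaw87,LZ} concerns small perturbations, and the three-dimensional large-data result \cite{HHW} assumes uniform bounds on the solution, as does \cite{DV} for the Boltzmann equation. We are not aware of a convergence result for large perturbations of $\mu$ in \eqref{eq:f}.

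The control term was introduced by Breiten and Kunisch \cite{BK25}. They constructed solutions on bounded time intervals for small controls and for data with $(f_0-\mu)/\mu$ small in $Y=L^2(\mu\dd x\dd v)$, and they proved the existence of optimal controls. They list the infinite-horizon problem as open.

We work in the same space $Y$ and prove two results. The first is Theorem \ref{thm:main}. For $u=0$, every nonnegative solution with an entropy inequality converges to $\mu$ in $Y$, whatever the size of its datum. For integrable perturbations the rate is $t^{-d/4}$ in every dimension, with a constant depending on the solution. This rate is exact if the excess mass or the momentum is not zero. The second result is Theorem \ref{thm:control}. For $U>0$ and localized $\alpha$, it shows that the infinite-horizon problem is solvable for all integrable perturbations with $f_0\ge0$ if and only if $d\ge3$. If the excess mass is not zero, no control of finite cost improves the rate. This differs from the confined linear equation in \cite{BK23}.

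The proof has three parts. First, finite entropy production and the dispersion of free transport force all local averages of $\rho-1$ and $j$ to tend to zero uniformly. This removes the degeneracy of the diffusion, but does not make the solution small in $Y$. Second, smallness of these averages alone suffices for a Lyapunov functional. Its construction uses a compensating term as in \cite{Kaw90} and a decomposition around a local Maxwellian as in \cite{LYY}, here built from mollified moments. For $d\ge2$ we then conclude by the Fourier splitting of Schonbek and Wiegner \cite{Sch,Wie}. Third, for $d=1$, where Fourier splitting does not close for large data, we pass to the isothermal Euler system with artificial viscosity, by a change of momentum in the spirit of \cite{BD}. Entropies of this system obtained from Goursat problems, cf.~\cite{Serre}, propagate bounds in $L^1+L^2$, and these are combined with Nash's argument \cite{Nash}.

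Section \ref{sec:lin} contains the linear estimates. Section \ref{sec:nonlin} states the main theorem and proves it for $d\ge2$, and section \ref{sec:1d} treats $d=1$. The control problem is the subject of section \ref{sec:control}. The existence proofs are given in the appendix.

\paragraph{The equation for the perturbation.}
Write $f=\mu(1+y)$ and $\langle\phi\rangle=\int\phi\mu\dd v$. For a function $\phi$ we set
\[
\sigma_\phi=\langle\phi\rangle,\quad j_\phi=\langle v\phi\rangle,\quad m_\phi=(\sigma_\phi,j_\phi),\quad \Pi_\phi=\langle(v\otimes v-I)\phi\rangle,\quad \phi^\perp=\phi-\sigma_\phi-j_\phi\cdot v.
\]
We drop the subscript on $\sigma,j,m$ for the unknown of an equation. Thus $\rho=1+\sigma$. Let $\nabla_v^*\Phi=v\cdot\Phi-\nabla_v\cdot\Phi$, $R_0=\nabla_v^*\nabla_v$, and
\[
a=U*\rho,\qquad b=U*j,\qquad J=a\nabla_vy-b(1+y).
\]
Then \eqref{eq:f} reads
\begin{equation}\label{eq:y}
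\partial_ty+v\cdot\nabla_xy=-\nabla_v^*\big(J+u\alpha(1+y)\big),\qquad y(0)=y_0.
\end{equation}
For $u=0$ this is $\partial_ty=Ly+\Gamma(U*m,y)$, where, for $n=(n_0,n')\in\R\times\R^d$,
\[
Ly=-v\cdot\nabla_xy-R_0y+(U*j)\cdot v,\qquad \Gamma(n,y)=\nabla_v^*(n'y-n_0\nabla_vy).
\]
The nonlinear term has zero density, and its momentum is
\begin{equation}\label{eq:A}
\cA=\sigma\,U*j-j\,U*\sigma.
\end{equation}

\paragraph{Notation.}
Let $\phi^{(n)}$ be the component of $\phi$ in the eigenspace of $R_0$ with eigenvalue $n$, which is spanned by the Hermite polynomials of degree $n$. The space $H^s_\mu$ has the norm $|\phi|_s^2=\sum_n(1+n)^s\langle|\phi^{(n)}|^2\rangle$. Both $v_i$ and $\partial_{v_i}$ map $H^s_\mu$ boundedly to $H^{s-1}_\mu$. We use
\[
Y=L^2(\R^d_x;H^0_\mu),\quad V_v=L^2(\R^d_x;H^1_\mu),\quad V_v'=L^2(\R^d_x;H^{-1}_\mu),\quad Z=L^2_\mu(\R^d_v;L^1(\R^d_x)),
\]
and $\mathcal X_T=C([0,T];Y)\cap L^2(0,T;V_v)$. The norm of $L^p(\R^d)$ is $\|\cdot\|_p$. We write $\hat z(k)=\int e^{-ik\cdot x}z\dd x$ and include the factor $(2\pi)^{-d}$ in $\mathrm dk$. Note that $|\hat z(k)|_0\le\|z\|_Z$.

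The positive constants $c,C$ depend only on $d$ and $U$, whereas $K$ may depend on the solution. The operator $\Lambda=I-U*$ has the symbol $\omega(k)=\int U(1-\cos k\cdot x)\dd x$. This symbol is positive for $k\ne0$, tends to $1$ at infinity, and has a positive definite Hessian at $0$. Hence
\begin{equation}\label{eq:omega}
c\kappa\le\omega\le C\kappa,\qquad \kappa(k):=\frac{|k|^2}{1+|k|^2}.
\end{equation}
We also write $\Lambda=\nabla\cdot\Lambda'$, where $\Lambda'$ has the symbol $-ik\omega/|k|^2$, of modulus at most $C\sqrt\kappa$.

\section{The linear equation}\label{sec:lin}

The first lemma is standard, cf.~\cite{BK23,BK25}. Its proof is recalled in the appendix.

\begin{lemma}\label{lem:basic}
(a) Let $y\in L^2(0,T;V_v)$ and $g=(\partial_t+v\cdot\nabla_x)y\in L^2(0,T;V_v')$. Then $y\in\mathcal X_T$. If $\Phi\in C^2(\R)$, $\Phi(0)=\Phi'(0)=0$ and $\Phi''$ is bounded, then
\[
\ddt\iint\Phi(y)\mu\dd x\dd v=\langle g,\Phi'(y)\rangle_{V_v',V_v}.
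\]
(b) Let $a,b$ be given bounded functions of $(t,x)$ with $a\ge a_0>0$. For $y_0\in Y$ and $g\in L^2(0,T;V_v')$, the problem
\[
\partial_ty+v\cdot\nabla_xy+\nabla_v^*(a\nabla_vy-by)=g,\qquad y(0)=y_0,
\]
has a unique solution in $\mathcal X_T$. Its norm is at most $\|y_0\|_Y+\|g\|_{L^2(0,T;V_v')}$ times a constant depending only on $a_0$ and on upper bounds for $|b|$ and $T$.
\end{lemma}

We now consider
\begin{equation}\label{eq:lin}
\partial_tz=Lz+g,\qquad \sigma_g=0.
\end{equation}
The moments of $z$ satisfy
\begin{equation}\label{eq:mom}
\begin{gathered}
\partial_t\sigma+\nabla\cdot j=0,\qquad \partial_tj+\nabla\sigma+\nabla\cdot\Pi_z+\Lambda j=j_g,\\
\partial_t\Pi_z+2\Pi_z=-\langle(v\otimes v-I)\,v\cdot\nabla_xz\rangle+\Pi_g.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:hypo}
There is $\theta_0\in(0,1]$, depending only on $d$ and $U$, with the following property. If $z\in\mathcal X_T$ solves \eqref{eq:lin} with $g\in L^2(0,T;V_v')$, then
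\[
\mathsf e=|\hat z|_0^2+\theta_0\frac{\re(ik\hat\sigma,\hat j)}{1+|k|^2},\qquad \mathsf d=|\hat z^\perp|_1^2+\kappa|\hat m|^2
\]
satisfy $\frac12|\hat z|_0^2\le\mathsf e\le2|\hat z|_0^2$ and, for almost every $k$,
\begin{equation}\label{eq:hypo}
\partial_t\mathsf e+c\,\mathsf d\le C|\hat g|_{-1}^2+2\re(\hat j_g,\hat j).
\end{equation}
\end{lemma}

\begin{proof}
Since the transport term is skew,
\[
\tfrac12\partial_t|\hat z|_0^2+\sum_{n\ge2}n|\hat z^{(n)}|_0^2+\omega|\hat j|^2\le|\hat g|_{-1}|\hat z^\perp|_1+\re(\hat j_g,\hat j).
\]
From \eqref{eq:mom} and $\omega\le C|k|$ we obtain
\[
\partial_t\re(ik\hat\sigma,\hat j)\le-\tfrac12|k|^2|\hat\sigma|^2+C|k|^2\big(|\hat j|^2+|\hat z^\perp|_0^2\big)+C|\hat j_g|^2.
\]
By \eqref{eq:omega}, the claim follows for small $\theta_0$.
\end{proof}

The next lemma concerns low frequencies. It requires no regularity in $v$, so it also applies while the diffusion in \eqref{eq:f} is degenerate.

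\begin{lemma}\label{lem:low}
Let $z\colon[0,\infty)\to Y$ be weakly continuous and solve \eqref{eq:lin}, with $g$ locally square integrable in time with values in $L^2(\R^d;H^{-2}_\mu)$. Assume that, for some $\gamma\in L^2_{\rm loc}([0,\infty))$,
\begin{equation}\label{eq:gamma}
|\hat g^\perp(t,k)|_{-2}\le\gamma(t),\qquad |\hat j_g(t,k)|\le|k|\gamma(t)\qquad\text{for }|k|\le1.
\end{equation}
(a) For all $t$ and almost all $|k|\le1$,
\[
|\hat m(t,k)|^2+\int_0^t|\hat z^\perp(s,k)|_0^2\dd s\le C|\hat z(0,k)|_0^2+C\int_0^t\gamma^2\dd s.
\]
(b) Assume also that $z(0)\in Z$, that $\int m(0)\dd x\ne0$, and that $\int_0^t\gamma\le K\sqrt t$ and $\int_0^t\gamma^2\le Kt$ for $t\ge1$. Then $\inf_{t\ge1}t^{d/4}\|m(t)\|_2>0$.
\end{lemma}

\begin{proof}
(a) Let $\vartheta_0=\vartheta_1=1$ and $\vartheta_n=2/n$ for $n\ge2$. For almost every $k$, locally in time, $\hat z\in L^2(H^0_\mu)$ and $\partial_t\hat z\in L^2(H^{-2}_\mu)$. We may therefore test with $\sum\vartheta_n\hat z^{(n)}$. Multiplication by $k\cdot v$ couples only neighboring degrees, and
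\[
|(k\cdot v\,\hat z^{(n)},\hat z^{(n+1)})|=|(\hat z^{(n)},k\cdot\nabla_v\hat z^{(n+1)})|\le\sqrt{n+1}\,|\hat z^{(n)}|_0|\hat z^{(n+1)}|_0.
\]
The number $|\vartheta_{n+1}-\vartheta_n|\sqrt{n+1}$ is zero for $n\le1$ and at most $1$ otherwise. So the transport term contributes at most $|\hat z^\perp|_0^2$, while $\sum_{n\ge2}n\vartheta_n|\hat z^{(n)}|_0^2=2|\hat z^\perp|_0^2$. Hence
\[
\tfrac12\partial_t\sum\vartheta_n|\hat z^{(n)}|_0^2+|\hat z^\perp|_0^2+\omega|\hat j|^2\le C\gamma\big(|\hat z^\perp|_0+|k||\hat j|\big).
\]
Young's inequality and \eqref{eq:omega} give (a).

(b) The last equation in \eqref{eq:mom} yields $\int_0^s|\hat\Pi_z|\le K+C\int_0^s(\gamma+|k||\hat z|_0)$. The acoustic part of the first two equations is skew. Therefore, for $s\le t$,
\[
\big||\hat m(s,k)|-|\hat m(0,k)|\big|\le C|k|\Big(K+\int_0^t\gamma\Big)+C|k|^2\int_0^t\big(|\hat m|+|\hat z^\perp|_0\big).
\]
Let $t\ge1$ and $|k|\le\delta t^{-1/2}$ with $\delta\le1$. By (a), $\int_0^t|\hat z^\perp|_0\le Kt$, so the right side is at most $K\delta+C\delta^2\sup_{s\le t}|\hat m(s,k)|$. For small $\delta$ we first find that the supremum is at most $K$, and then that $|\hat m(t,k)|\ge|\hat m(0,k)|-K\delta$. Since $\hat m(0,\cdot)$ is continuous, we can fix $\delta$ so that this is at least $\frac12|\hat m(0,0)|$. Integration over $|k|\le\delta t^{-1/2}$ proves (b).
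\end{proof}

The source $g=\Gamma(U*m,y)$ satisfies \eqref{eq:gamma} with
\begin{equation}\label{eq:gammay}
\gamma=C\|y\|_Y^2.
\end{equation}
Indeed, $|\hat g|_{-2}\le C\int|U*m|\,|y|_0\dd x$. Moreover, as $U$ is even,
\[
\hat\cA(k)=\iint U(x-x')\sigma(x)j(x')\big(e^{-ik\cdot x}-e^{-ik\cdot x'}\big)\dd x\dd x',
\]
which is bounded by $|k|\,\||x|U\|_1\|\sigma\|_2\|j\|_2$.

\section{The nonlinear equation}\label{sec:nonlin}

In this section and the next, $u=0$. With $h(s)=s\log s-s+1$, define
\[
\cH(y)=\iint h(1+y)\mu\dd x\dd v\le\|y\|_Y^2,\qquad \cI(y)=\iint\frac{|J|^2}{a(1+y)}\mu\dd x\dd v.
\]
A quotient with vanishing denominator is $0$ if its numerator vanishes, and $+\infty$ otherwise.

\begin{definition}\label{def:sol}
A solution is a weakly continuous map $y\colon[0,\infty)\to Y$ with $1+y\ge0$ and $\sqrt a\,\nabla_vy\in L^2_{\rm loc}([0,\infty);Y^d)$, which satisfies \eqref{eq:y} in the sense of distributions and obeys
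\begin{equation}\label{eq:ent}
\cH(y(t))+\frac12\int_0^t\cI(y(s))\dd s\le\cH_0:=\cH(y_0)\qquad\text{for all }t\ge0.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:ex}
For every $y_0\in Y$ with $1+y_0\ge0$ there is a solution. If $U>0$ almost everywhere, it is unique and belongs to $\mathcal X_T$ for every $T$.
\end{proposition}

The proof is in the appendix. Our main result applies to all solutions, whether or not they are unique.

\begin{theorem}\label{thm:main}
Let $d\ge1$, let Assumption \ref{ass:U} hold, and let $y$ be any solution in the sense of Definition \ref{def:sol}.
\begin{itemize}
\item[(i)] $\|y(t)\|_Y\to0$ as $t\to\infty$. Moreover, if $\|y_0\|_Y\le c$, then $\|y(t)\|_Y\le C\|y_0\|_Y$ for all $t$.
\item[(ii)] If $y_0\in Z$, then $\|y(t)\|_Y\le K(1+t)^{-d/4}$, with $K$ depending on the solution.
\item[(iii)] If $y_0\in Z$ and $\iint(1,v)(f_0-\mu)\dd x\dd v\ne0$, then $\inf_{t\ge1}t^{d/4}\|y(t)\|_Y>0$.
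\end{itemize}
\end{theorem}

We begin with consequences of \eqref{eq:ent}. The entropy of $f$ relative to $\rho\mu(\cdot-j/\rho)$ is nonnegative, so $\int(h(\rho)+|j|^2/(2\rho))\dd x\le\cH_0$. We also have $\rho\le2+h(\rho)$, $(1-\rho)_+^2\le2h(\rho)$ and, by the Cauchy-Schwarz inequality, $|b|^2\le a\,U*(|j|^2/\rho)$. Consequently
\begin{equation}\label{eq:ab}
a\le2+\|U\|_\infty\cH_0,\quad |b|^2\le2\|U\|_\infty\cH_0\,a,\quad \int\frac{|b|^2}a\dd x\le2\cH_0,\quad \|(1-a)_+\|_2^2\le2\cH_0.
\end{equation}
The convex conjugate of $h(1+\cdot)$ is $e^s-1-s\le s^2e^{|s|}$. Thus, for measurable $\Theta$ and $\lambda>0$,
\begin{equation}\label{eq:fenchel}
\iint|y||\Theta|\mu\dd x\dd v\le\frac{\cH_0}\lambda+\lambda\iint\Theta^2e^{\lambda|\Theta|}\mu\dd x\dd v.
\end{equation}

\begin{proposition}\label{prop:small}
For every solution and every $W\in L^2(\R^d)\cap L^\infty(\R^d)$, we have $\|W*m(t)\|_\infty\to0$ as $t\to\infty$.
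\end{proposition}

\begin{proof}
The components of $W*m(t,x_0)$ are the integrals of $y(t)\mu$ against $W(x_0-x)p(v)$, where $p\in\{1,v_1,\dots,v_d\}$. Approximate $W$ in $L^2$ by uniformly bounded functions in $C_0^\infty$, and cut off $p$. By \eqref{eq:fenchel} with large $\lambda$, the error can be made small uniformly in $t$ and $x_0$. It therefore suffices to prove, for $\varphi\in C_0^\infty(\R^{2d})$ with $|\varphi|\le1$, that
\[
X(t):=\sup_{x_0}\Big|\iint y(t)\,\varphi(x-x_0,v)\mu\dd x\dd v\Big|\to0.
\]
The constants below may depend on $\varphi$ and $\cH_0$, but not on $t$ or $x_0$.

Fix $T\ge1$, $\lambda>0$ and $\eta\in(0,1)$. Put $\delta(t)^2=\int_t^\infty\cI\dd s$, which tends to zero. For $0\le\tau\le2T$, the function $\Theta_\tau=\varphi(x-x_0-\tau v,v)$ solves the free transport equation. Its $x$-support lies in a ball $B$ of radius $KT$, and $\int_B\rho\dd x\le K_T$. Testing \eqref{eq:y} with it and using \eqref{eq:ab} gives
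\[
\Big|\iint\big(y(t+\tau)\Theta_\tau-y(t)\Theta_0\big)\mu\Big|\le K_T\int_t^{t+2T}\cI^{1/2}\Big(\int_Ba\rho\dd x\Big)^{1/2}\dd s\le K_T\,\delta(t).
\]
Choose $\tau\in[T,2T]$ with $\cI(y(t+\tau))\le\delta(t)^2$. At time $t+\tau$, set $w=b/a$ and
\[
\Omega=\{x:\ a\ge\tfrac12,\ |\rho-1|\le\eta,\ |w|\le\eta\}.
\]
By Chebyshev's inequality, \eqref{eq:ab} and the bound on $\int h(\rho)$, we have $|\Omega^c|\le K\eta^{-2}$. For each $x$, the support of $\Theta_\tau(x,\cdot)$ has measure at most $KT^{-d}$. Hence \eqref{eq:fenchel} yields
\[
\int_{\Omega^c}\int|y||\Theta_\tau|\mu\dd v\dd x\le\frac{\cH_0}\lambda+K\lambda e^\lambda\eta^{-2}T^{-d}.
\]
On $\Omega$ we have $\mu J=a(\nabla_vf+(v-w)f)$. Pinsker's inequality and the Gaussian logarithmic Sobolev inequality \cite{Gross} give
\[
\Big(\int|f-\rho\mu(v-w)|\dd v\Big)^2\le\rho\int\frac{|\nabla_vf+(v-w)f|^2}f\dd v\le2\rho\Big\langle\frac{|J|^2}{a(1+y)}\Big\rangle.
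\]
In addition, $|\rho\mu(v-w)-\mu(v)|\le C\eta$ on $\Omega$, and $\iint|\Theta_\tau|=\iint|\varphi|$. So the integral of $|y||\Theta_\tau|\mu$ over $\Omega\times\R^d$ is at most $K_T\delta(t)+K\eta$. Altogether,
\[
\limsup_{t\to\infty}X(t)\le\frac{\cH_0}\lambda+K\lambda e^\lambda\eta^{-2}T^{-d}+K\eta.
\]
Let $T\to\infty$, and then $\eta\to0$ and $\lambda\to\infty$.
\end{proof}

Next we construct the Lyapunov functional. Let $\chi$ be the standard Gaussian in $x$. From now on, a bar denotes convolution with $\chi$. By Proposition \ref{prop:small},
\[
\eps(t):=\|U*m(t)\|_\infty+\|\bar m(t)\|_\infty\to0.
\]
For $|n|\le\frac12$, the local Maxwellian with moments $n$ corresponds to the perturbation
\[
\cM(n)=(1+n_0)e^{w\cdot v-|w|^2/2}-1=n_0+n'\cdot v+\cM^\perp(n),\qquad w=\frac{n'}{1+n_0}.
\]
The map $\cM^\perp$ is smooth with values in $H^1_\mu$ and vanishes to second order at $0$. Applying $\nabla_v^*$ to $(1+n_0)\nabla_v\cM=n'(1+\cM)$, and computing the second moment, we find
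\begin{equation}\label{eq:M}
R_0\cM^\perp(n)=\Gamma(n,\cM(n)),\qquad \Pi_{\cM(n)}=Q(n):=\frac{n'\otimes n'}{1+n_0}.
\end{equation}
The flux of the isothermal Euler system is $F(n)=(n',\,n_0I+Q(n))$. This system has the entropy
\[
\eta_*(n)=h(1+n_0)+\frac{|n'|^2}{2(1+n_0)}
\]
with entropy flux $(\eta_*+n_0)w$. The function $\zeta(n)=2\eta_*(n)-|n|^2$ vanishes to third order at $0$.

When $\eps\le\frac12$, put
\[
z=y-\cM^\perp(\bar m),
\]
which has the same moments $m$ as $y$. With $\mathsf e,\mathsf d$ formed from $z$ as in Lemma \ref{lem:hypo}, let
\[
\cE=\int\mathsf e\dd k+\int\zeta(\bar m)\dd x,\qquad \cD=\int\mathsf d\dd k,\qquad \cE_1=\int\kappa\,\mathsf e\dd k,\qquad \cD_1=\int\kappa\,\mathsf d\dd k.
\]

\begin{proposition}\label{prop:lyap}
There is $\eps_0\in(0,\frac12]$, depending only on $d$ and $U$, such that the following holds. If a solution satisfies $\eps\le\eps_0$ on $[t_0,\infty)$, then $\cE$, $\|z\|_Y^2$ and $\|y\|_Y^2$ are comparable there, with constants $c,C$, and
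\begin{equation}\label{eq:lyap}
\cE'+c\cD\le0,\qquad \cE_1'+c\cD_1\le C\eps^2\cD.
\end{equation}
\end{proposition}

\begin{proof}
The comparison follows from $\|\cM^\perp(\bar m)\|_Y\le C\eps\|m\|_2$ and $\|\zeta(\bar m)\|_1\le C\eps\|m\|_2^2$. Since $a\ge\frac12$, the function $y$ is locally square integrable with values in $V_v$. By Lemma \ref{lem:basic}(a) it is continuous in $Y$. The definition of $\cD$ and \eqref{eq:omega} give
\begin{equation}\label{eq:D}
\|z^\perp\|_{V_v}+\|m-\bar m\|_2+\|U*m-\bar m\|_2+\|\nabla\bar m\|_2+\|\Lambda m\|_2+\|\Lambda'm\|_2\le C\cD^{1/2}.
\end{equation}

\emph{Step 1. The moments.} By \eqref{eq:A}, $\cA=(U*j)\Lambda\sigma-(U*\sigma)\Lambda j$, so $\|\cA\|_2\le C\eps\cD^{1/2}$. Replacing $U*m$ by $\bar m$ in this expression changes it by at most $C\cD$ in $L^1$. Furthermore $\bar j_i\Lambda\sigma=\nabla\cdot(\bar j_i\Lambda'\sigma)-\nabla\bar j_i\cdot\Lambda'\sigma$, and likewise for $\bar\sigma\Lambda j_i$. Hence
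\begin{equation}\label{eq:Asplit}
\cA=\nabla\cdot\cA_1+\cA_2,\qquad \|\cA_1\|_2\le C\eps\cD^{1/2},\qquad \|\cA_2\|_1\le C\cD.
\end{equation}
We apply \eqref{eq:mom} to $y$, insert $\Pi_y=\Pi_z+Q(\bar m)$, and convolve with $\chi$. The $L^2$ bound for $\cA$ gives $\|\partial_t\bar m\|_2\le C\cD^{1/2}$. With \eqref{eq:Asplit} we obtain
\begin{equation}\label{eq:mbar}
\partial_t\bar m+\nabla\cdot F(\bar m)=\big(0,\ \nabla\cdot(G_0-\bar\Pi_z-\Lambda'\bar j)+\bar\cA_2\big),
\end{equation}
where $G_0=Q(\bar m)-\chi*Q(\bar m)+\bar\cA_1$. Since $\|\nabla(Q(\bar m))\|_2\le C\eps\cD^{1/2}$, also $\|G_0\|_2\le C\eps\cD^{1/2}$.

\emph{Step 2. The equation for $z$.} By \eqref{eq:M}, $z$ solves \eqref{eq:lin} with
\[
g=\Gamma\big(U*m,\,y-\cM(\bar m)\big)+\Gamma\big(U*m-\bar m,\,\cM(\bar m)\big)-(\partial_t+v\cdot\nabla_x)\cM^\perp(\bar m).
\]
Its moments are $\sigma_g=0$ and $j_g=\cA-\nabla\cdot Q(\bar m)$. We have $|\Gamma(n,\phi)|_{-1}\le C|n||\phi|_1$ and
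\[
y-\cM(\bar m)=z^\perp+(\sigma-\bar\sigma)+(j-\bar j)\cdot v.
\]
Thus \eqref{eq:D} and the bound on $\partial_t\bar m$ imply
\begin{equation}\label{eq:g}
\|g\|_{V_v'}\le C\eps\cD^{1/2}.
\end{equation}
Multiply \eqref{eq:hypo} by $\kappa$ and integrate. Since $\int\kappa|\hat j_g||\hat j|\dd k\le C\|g\|_{V_v'}\cD_1^{1/2}$, the second inequality in \eqref{eq:lyap} follows.

\emph{Step 3. Cancellation of the convective term.} By \eqref{eq:D}, \eqref{eq:g} and \eqref{eq:Asplit},
\[
\int j_g\cdot j\dd x=\int j_g\cdot\bar j\dd x+O(\eps\cD)=-P+O(\eps\cD),
\]
where $P=\int\bar j\cdot(\nabla\cdot Q(\bar m))\dd x=\int\bar m\cdot(\nabla\cdot F(\bar m))\dd x$. Integrating \eqref{eq:hypo} gives
\[
\ddt\int\mathsf e\dd k+c\cD\le-2P+C\eps\cD.
\]
Now test \eqref{eq:mbar} with $(\nabla\zeta)(\bar m)$. This function is $O(\eps^2)$ in $L^\infty$, and its gradient is $O(\eps\cD^{1/2})$ in $L^2$. So the right side of \eqref{eq:mbar} contributes $O(\eps\cD)$. As $\eta_*$ is an entropy, $\int(\nabla\eta_*)(\bar m)\cdot(\nabla\cdot F(\bar m))\dd x=0$. Therefore
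\[
\ddt\int\zeta(\bar m)\dd x=2P+O(\eps\cD).
\]
Adding the two relations and taking $\eps_0$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, first part]
If $0<\|y_0\|_Y\le1$, then \eqref{eq:fenchel} with $\lambda=\|y_0\|_Y$ gives $\eps(t)\le C\|y_0\|_Y$ for all $t$. For small data, Proposition \ref{prop:lyap} thus applies with $t_0=0$. If $y_0=0$, then $y=0$ by \eqref{eq:ent}. This proves the stability assertion in (i). Assertion (iii) follows from (ii), \eqref{eq:gammay} and Lemma \ref{lem:low}(b). Both arguments hold in every dimension.

We now prove the convergence in (i), and (ii), for $d\ge2$. Proposition \ref{prop:lyap} applies for large $t$, so $\|y\|_Y$ is bounded on $[0,\infty)$. Put $X(t)=1+\int_0^t\|y\|_Y^4\dd s$. For $r\le1$ we have $\cE\le Cr^{-2}\cD+C\int_{|k|\le r}|\hat m|^2\dd k$. Lemma \ref{lem:low}(a), applied to $y$, yields a constant $c_0>0$ such that, for large $t$,
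\begin{equation}\label{eq:split}
\cE'+c_0r^2\cE\le Cr^2B,\qquad B=\int_{|k|\le r}|\hat y_0|_0^2\dd k+r^dX(t).
\end{equation}
First choose $c_0r^2=3/(t\log t)$. Then $(\cE\log^3t)'\le CB\,t^{-1}\log^2t$. Since $X\le Kt$ and $r^d\le r^2$, we have $B\to0$, and hence $\cE\to0$.

If $y_0\in Z$, then $B\le Kr^dX\le K/\log t$, so $\cE\le K/\log t$. This improves the bounds to $X\le Kt/\log^2t$ and $B\le K/\log^3t$, whence $\cE\le K/\log^2t$. Now choose $c_0r^2=d/t$ in \eqref{eq:split}. We get $(t^d\cE)'\le Kt^{d/2-1}X$. As $X$ is nondecreasing,
\[
\cE(t)\le Kt^{-d/2}X(t).
\]
It follows that $X'\le C\cE^2\le KX/(t\log^2t)$. By Gronwall's inequality $X$ is bounded, which proves (ii).
\end{proof}

\section{The one-dimensional case}\label{sec:1d}

Let $d=1$. The term $r^dX$ in \eqref{eq:split} is now too large to start the iteration, and we use the structure of $F$ instead. We shift the origin of time so that Proposition \ref{prop:lyap} holds for $t\ge0$. The symbol $y_0$ still denotes the original datum. All constants $C$ are unaffected by further forward shifts.

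\begin{lemma}\label{lem:q}
Let $\nu=\frac12+\frac14\int x^2U\dd x$ and $q=(\bar\sigma,\ \bar j+\nu\partial_x\bar\sigma-\frac12\partial_x\bar\Pi_z)$. Then $\|q(t)\|_\infty\to0$ and
\begin{equation}\label{eq:q}
\partial_tq+\partial_xF(q)=\nu\partial_x^2q+\partial_xG+S,
\end{equation}
where
\begin{gather}
\|q\|_2^2\le C\cE,\qquad \cE\le C(\|q\|_2^2+\cD),\qquad \|\partial_xq\|_2^2+\|S\|_1\le C\cD,\label{eq:qbounds}\\
\int_t^\infty\|G\|_2^2\dd s\le C\Big(\cE(t/2)^3+\frac{\cE(t/2)}{1+t}\Big).\label{eq:G}
\end{gather}
If $y_0\in Z$, then $q(t)\in L^1(\R)+\partial_xH^1(\R)$ for each $t$.
\end{lemma}

\begin{proof}
We have $\|q-\bar m\|_{H^1}^2\le C\cE_1\le C\min(\cE,\cD)$. With \eqref{eq:D} and $S=(0,\bar\cA_2)$, this gives \eqref{eq:qbounds}. Next, $\|\bar m\|_\infty^2\le C\|\bar m\|_2\|\partial_x\bar m\|_2$ and $\|U*m\|_\infty\le\|\bar m\|_\infty+\|U\|_2\|m-\bar m\|_2$. Hence
\begin{equation}\label{eq:sup}
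\eps^2+\|q\|_\infty^2\le C(\cE\cE_1)^{1/2}.
\end{equation}
By \eqref{eq:lyap}, both $\cE_1$ and the positive part of $\cE_1'$ are integrable. So $\cE_1\to0$ and $\|q\|_\infty\to0$.

Put $\cR^2=(\cE\cE_1)^{1/2}\cD+\cD_1$, and write $O(\cR)$ for a function whose $L^2$ norm is at most $C\cR$. Examples are $G_0$, $\Pi_g$, the $x$-derivatives of the mollified moments of $z^\perp$, and $\partial_x^2\bar m$. Since $v(v^2-1)=(v^3-3v)+2v$, the last equation in \eqref{eq:mom} gives
\[
-\bar\Pi_z=\partial_x\bar j+\tfrac12\partial_t\bar\Pi_z+O(\cR).
\]
The third moment of $U$ gives $|\omega-(2\nu-1)k^2|\le C|k|^3$, so $-\Lambda'\bar j=(2\nu-1)\partial_x\bar j+O(\cR)$. Thus \eqref{eq:mbar} becomes $\partial_t\bar\sigma+\partial_x\bar j=0$ and
\[
\partial_t\big(\bar j-\tfrac12\partial_x\bar\Pi_z\big)+\partial_x\big(\bar\sigma+Q(\bar m)\big)=2\nu\partial_x^2\bar j+\partial_xO(\cR)+\bar\cA_2.
\]
Add $\nu\partial_x$ of the first equation to the second. Writing $q=(q_0,q_1)$, we have
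\[
\bar j=q_1-\nu\partial_xq_0+O(\cR),\qquad \partial_x\bar j=\partial_xq_1+O(\cR),\qquad Q(\bar m)=Q(q)+O(\cR),
\]
the last by \eqref{eq:sup}. This proves \eqref{eq:q} with $G=O(\cR)$.

Let $B$ denote the bracket in \eqref{eq:G}. Since $\cE_1\le C\min(\cE,\cD)$ and $\int_{t/2}^\infty\cD\le C\cE(t/2)$, there is $s\in[t/2,t]$ with $\cE_1(s)\le C\cE(t/2)/(1+t)$. By \eqref{eq:lyap} and \eqref{eq:sup}, $(\cE_1^{1/2})'\le C\cE^{1/2}\cD$. Hence $\cE_1\le CB$ on $[t,\infty)$, and
\[
\int_t^\infty(\cE\cE_1)^{1/2}\cD\dd s\le CB^{1/2}\cE(t)^{3/2}\le CB.
\]
Integrating the second inequality in \eqref{eq:lyap} gives $\int_t^\infty\cD_1\le CB$. This proves \eqref{eq:G}.

Finally, integrate the first two equations of \eqref{eq:mom}, applied to $y$, from the original initial time. The initial moments are in $L^1$, we have $\|\cA\|_1\le2\|y\|_Y^2$, and all other terms are $x$-derivatives of $L^2$ functions. So $m(t)\in L^1+\partial_xL^2$, and the last assertion follows.
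\end{proof}

We next describe a family of entropies for $F$. Near $q=0$, set $w=q_1/(1+q_0)$ and use the Riemann invariants $r_\pm=\log(1+q_0)\pm w$ as coordinates. Their speeds are $w\pm1$. A function $\eta$ is an entropy with flux $\psi$, meaning $\nabla\psi=\nabla\eta\,F'$, if $\partial_\pm\psi=(w\pm1)\partial_\pm\eta$. Since $w=(r_+-r_-)/2$, such a flux exists exactly when
\[
4\partial_+\partial_-\eta=\partial_+\eta+\partial_-\eta.
\]
For $\Phi\in C^\infty(\R)$, let $\Phi_0=\Phi$ and $\Phi_{n+1}(r)=\int_0^r\Phi_n$. Then
\begin{equation}\label{eq:eta}
\eta^\pm_\Phi=e^{(r_++r_-)/4}\sum_{n\ge0}\frac{r_\mp^n}{16^nn!}\Phi_n(r_\pm)
\end{equation}
are entropies, because the sum $\Sigma$ satisfies $16\,\partial_+\partial_-\Sigma=\Sigma$. We normalize their fluxes by $\psi(0)=0$. If $|\Phi(r)|$ increases with $|r|$, then $|\Phi_n(r)|\le|r|^n|\Phi(r)|$, and hence
\begin{equation}\label{eq:etasize}
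\eta_\Phi^\pm(q)=\Phi(r_\pm)\big(1+O(|q|)\big),
\end{equation}
uniformly in $\Phi$. After another shift of time, $\|q\|_\infty$ is so small for $t\ge0$ that the last factor lies in $[\frac12,2]$ and $|r_+|+|r_-|$ is comparable with $|q|$.

For any of these entropies, \eqref{eq:q} yields
\begin{equation}\label{eq:etaeq}
\begin{gathered}
\partial_t\eta(q)+\partial_x\psi(q)=\nu\partial_x^2\eta(q)+\partial_x(\nabla\eta\cdot G)+S_\eta,\\
S_\eta=\nabla\eta\cdot S-\nabla^2\eta\,(\partial_xq,\ \nu\partial_xq+G).
\end{gathered}
\end{equation}
The chain rule is justified because $q$ and $\partial_tq$ are locally square integrable in time with values in every $H^s(\R)$.

\begin{lemma}\label{lem:nash}
Suppose that $q(s)=q'+q''$ for some $s\ge0$, and that $M,N>0$ satisfy
\[
N\ge\|q''\|_2^2+\int_s^\infty\|G\|_2^2\dd t,\qquad M\ge\|q'\|_1+1+N+\cE(0).
\]
Then $\cE(T)\le C(N+M^2T^{-1/2})$ for all $T\ge2s$, $T>0$.
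\end{lemma}

\begin{proof}
Let $\delta=N/M\le1$ and $\Phi(r)=\sqrt{r^2+\delta^2}-\delta$. Then $|\Phi'|\le1$ and $0\le\Phi''\le1/\delta$. In the Hessian of \eqref{eq:eta}, $\Phi''$ arises only from the term $n=0$. Hence $|\nabla\eta_\Phi^\pm|\le C$ and
\[
\nabla^2\eta_\Phi^\pm=p_\pm\,\nabla r_\pm\otimes\nabla r_\pm+O(1),\qquad 0\le p_\pm\le C/\delta,
\]
uniformly in $\delta$. Completing the square in the term containing $p_\pm$, we find
\[
S_\eta\le C\big(|S|+|\partial_xq|^2+\delta^{-1}|G|^2\big)\qquad\text{for }\eta=\eta_\Phi^\pm.
\]
By \eqref{eq:etasize}, $\eta_\Phi^++\eta_\Phi^-$ is comparable with $\min(|q|,|q|^2/\delta)$. At time $s$ this minimum is at most $2|q'|+4|q''|^2/\delta$. Integrating \eqref{eq:etaeq} and using \eqref{eq:qbounds} and \eqref{eq:lyap}, we obtain for $t\ge s$
\[
\int\min\big(|q(t)|,|q(t)|^2/\delta\big)\dd x\le C\big(\|q'\|_1+\cE(0)+N/\delta\big)\le CM.
\]
So the part of $q(t)$ where $|q|>\delta$ has $L^1$ norm at most $CM$, and the rest has squared $L^2$ norm at most $CN$. Splitting frequencies at $|k|=r$ gives $\|q\|_2^2\le C(r^{-2}\|\partial_xq\|_2^2+rM^2+N)$. We optimize in $r$ and use \eqref{eq:qbounds}. With $C_*$ depending only on $U$,
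\[
\cE\le C_*\big(M^{4/3}\cD^{1/3}+\cD+N\big)\qquad\text{on }[s,\infty).
\]
If $\cE(T)\le2C_*N$, we are done. Otherwise, as $\cE$ is nonincreasing and $\cE\le M^2$, we have $\cD\ge c\,\cE^3M^{-4}$ on $[s,T]$. Then $(\cE^{-2})'\ge cM^{-4}$ by \eqref{eq:lyap}, and $\cE(T)\le CM^2(T-s)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for $d=1$]
\emph{Step 1. Convergence.} Since $L^1\cap L^2$ is dense in $L^2$, we can take $q''$ arbitrarily small in Lemma \ref{lem:nash}. Hence $\lim\cE\le C\int_s^\infty\|G\|_2^2\dd t$ for every $s$. The integral is finite by \eqref{eq:G}, so $\cE\to0$. This completes the proof of (i).

\emph{Step 2. A conditional estimate.} From now on $y_0\in Z$, so $q(0)-\partial_xp\in L^1$ for some $p\in H^1$. We need an estimate for the heat equation. Suppose that
\[
\partial_t\xi\pm\partial_x\xi=\nu\partial_x^2\xi+\partial_x\tilde G,\qquad \xi(0)=\partial_x\tilde p,
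\]
and that $\int_t^\infty\|\tilde G\|_2^2\le Bt^{-3\theta}$ for $0<t\le s$, where $0<\theta\le\frac3{10}$. Then
\begin{equation}\label{eq:heat}
\|\xi(s)\|_2^2\le C\big(Bs^{-3\theta}+\|\tilde p\|_2^2\,s^{-1}\big).
\end{equation}
Indeed, the source on $[s/2,s]$ is handled by the energy estimate. The datum and the source on $[0,s/2]$ contribute at most $Cs^{-1/2}(\|\tilde p\|_2+\int_0^{s/2}\|\tilde G\|_2)$ to $\|\xi(s)\|_2$. A dyadic sum bounds the last integral by $CB^{1/2}s^{(1-3\theta)/2}$.

Now assume that, for some $A\ge1$, $T\ge2$ and $0<\theta\le\frac3{10}$,
\begin{equation}\label{eq:hyp}
\cE(t)\le At^{-\theta}\qquad\text{for }0<t\le T.
\end{equation}
By \eqref{eq:G}, $\int_t^\infty\|G\|_2^2\le CA^3t^{-3\theta}$ on the same interval. The matrix $F'(0)$ is symmetric with eigenvalues $\pm1$. So the linear part of \eqref{eq:q} consists of two transported heat equations. Also $\|F(q)-F'(0)q\|_1\le C\cE$.

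For $1\le s\le T/2$, split Duhamel's formula as $q(s)=q'+q''$, where $q''$ is generated by $\partial_xp$ and $\partial_xG$. Then
\[
\|q'\|_1\le K+C\int_0^s\frac{\cE(t)}{\sqrt{s-t}}\dd t\le KAs^{1/2-\theta},\qquad \|q''\|_2^2\le CA^3s^{-3\theta}+Ks^{-1}.
\]
Lemma \ref{lem:nash} with $M=KA^3s^{1/2-\theta}$ gives
\begin{equation}\label{eq:improve}
\cE(T)\le C_1A^3s^{-3\theta}+K_1\big(s^{-1}+A^6s^{1-2\theta}T^{-1/2}\big),\qquad 1\le s\le T/2.
\end{equation}
Here $C_1\ge1$ depends only on $U$. The constant $K_1$ depends on the solution and the origin of time, but not on $\theta,A,s,T$.

\emph{Step 3. A first algebraic rate.} Let $e_0=(2C_1)^{-5}$. By Step 1, we can choose the origin of time so that $\cE(0)\le e_0$. This fixes $K_1$. Take $T_1\ge4$ so large that $2K_1T_1^{-1/20}<\frac12$ and that the number $\theta$ defined by $T_1^{-\theta}=e_0$ is at most $\frac1{20}$. Then \eqref{eq:hyp} holds with $A=1$ and $T=T_1$. Whenever it holds with $A=1$ for some $T\ge T_1$, the choice $s=T^{2/5}$ in \eqref{eq:improve} yields
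\[
\cE(T)\le C_1T^{-6\theta/5}+2K_1T^{-1/10}\le\big(C_1e_0^{1/5}+2K_1T_1^{-1/20}\big)T^{-\theta}<T^{-\theta}.
\]
By continuity, $\cE(t)\le t^{-\theta}$ for all $t>0$.

Next, suppose that \eqref{eq:hyp} holds for all $T$, with some $A$ and some $\theta\le\frac3{10}$. Taking $s=T^{1/(2+2\theta)}$ for large $T$ gives the decay exponent $3\theta/(2+2\theta)\ge\frac{15}{13}\theta$. After finitely many repetitions we reach
\begin{equation}\label{eq:three}
\cE(t)+\int_t^\infty\cD\dd s\le Kt^{-3/10},\qquad \int_t^\infty\|G\|_2^2\dd s\le Kt^{-9/10}.
\end{equation}

\emph{Step 4. The optimal rate.} Take $\Phi(r)=r$ and $\eta=\eta^+_\Phi$. On $\{r_+=0\}$ we have $\eta=0$, hence $\partial_-\psi=0$, and so $\psi=0$. Moreover $\partial_+\psi=\partial_+\eta=1$ at the origin. Therefore
\[
\psi=(1+\lambda)\eta
\]
with a smooth function $\lambda$ satisfying $\lambda(0)=0$. Let $\xi_+$ solve
\[
\partial_t\xi_++\partial_x\xi_+=\nu\partial_x^2\xi_++\partial_x(\nabla\eta(q)\cdot G),\qquad \xi_+(0)=\nabla\eta(0)\cdot\partial_xp.
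\]
By \eqref{eq:heat}, \eqref{eq:three} and the energy estimate,
\[
\|\xi_+(t)\|_2^2+\int_t^\infty\|\partial_x\xi_+\|_2^2\dd s\le K(1+t)^{-9/10}.
\]
The difference $\phi_+=\eta(q)-\xi_+$ has its initial value in $L^1$, because $\eta(q)-\nabla\eta(0)\cdot q=O(|q|^2)$. By \eqref{eq:etaeq} it solves
\begin{equation}\label{eq:phi}
\partial_t\phi_++\partial_x\big((1+\lambda(q))\phi_+\big)=\nu\partial_x^2\phi_++S_\eta-\partial_x(\lambda(q)\xi_+).
\end{equation}
Here $\|S_\eta\|_1\le C(\cD+\|G\|_2^2)$ is integrable in time. The last term is integrable over $(0,1)\times\R$, and for $t\ge1$,
\begin{align*}
\int_t^{2t}\|\partial_x(\lambda(q)\xi_+)\|_1\dd s&\le C\int_t^{2t}\big(\|\partial_xq\|_2\|\xi_+\|_2+\|q\|_2\|\partial_x\xi_+\|_2\big)\dd s\\
&\le Kt^{\frac12-\frac3{20}-\frac9{20}}=Kt^{-1/10}.
\end{align*}
Summing dyadically, we see that the source in \eqref{eq:phi} belongs to $L^1((0,\infty)\times\R)$.

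We apply Kato's inequality to \eqref{eq:phi} and integrate against a cutoff at scale $R$. The drift is bounded and $\phi_+$ is bounded in $L^2$, so the cutoff errors are $O(R^{-1/2})$ on bounded time intervals. Letting $R\to\infty$ gives $\sup_t\|\phi_+(t)\|_1\le K$.

The entropy $\eta^-_\Phi$, with speed $-1$, yields $\xi_-$ and $\phi_-$ with the same bounds. By \eqref{eq:etasize}, $|q|\le C\sum_\pm(|\phi_\pm|+|\xi_\pm|)$. Hence $q(s)=q'+q''$ with $\|q'\|_1\le K$ and $\|q''\|_2^2\le Ks^{-9/10}$. Lemma \ref{lem:nash} with $s=T/2\ge1$ gives $\cE(T)\le KT^{-1/2}$, which is (ii).
\end{proof}

\section{An infinite-horizon optimal control problem}\label{sec:control}

Let $\beta>0$, and let $\mathcal U_{\rm ad}\subset L^2(0,\infty)$ be closed and convex with $0\in\mathcal U_{\rm ad}$. A pair $(y,u)$ is called \emph{feasible} if
\[
u\in\mathcal U_{\rm ad},\qquad y\in C([0,\infty);Y)\cap L^2(0,\infty;V_v),\qquad 1+y\ge0,
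\]
and \eqref{eq:y} holds. We consider the cost of \cite{BK25} with target $\mu$ and infinite horizon:
\begin{equation}\label{eq:P}
\inf_{(y,u)\ \rm feasible}\ \mathcal J(y,u)=\frac12\int_0^\infty\|y\|_{V_v}^2\dd t+\frac\beta2\int_0^\infty u^2\dd t.
\end{equation}

\begin{theorem}\label{thm:control}
Let Assumption \ref{ass:U} hold, let $\alpha\in L^2\cap L^\infty$, and let $y_0\in Y\cap Z$ with $1+y_0\ge0$.
\begin{itemize}
\item[(i)] If $d\ge3$ and $U>0$ almost everywhere, then \eqref{eq:P} has a minimizer, and $\|y(t)\|_Y\to0$ for every optimal state.
\item[(ii)] If $|x|\alpha\in L^1\cap L^2$ and $\iint(f_0-\mu)\dd x\dd v\ne0$, then every feasible pair satisfies
\[
\inf_{t\ge1}t^{d/4}\|y(t)\|_Y>0.
\]
In particular, under these conditions there is no feasible pair if $d\le2$.
\end{itemize}
\end{theorem}

\begin{proof}
For a feasible pair we have $a\ge0$ and $\|b\|_2+\|b\|_\infty\le C\|y\|_Y$. Lemma \ref{lem:basic}(a) gives
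\[
\ddt\|y\|_Y^2\le2\iint(1+y)(b-u\alpha)\cdot\nabla_vy\,\mu\dd x\dd v\le C_\alpha\big(\|y\|_{V_v}^2+u^2\big)\big(1+\|y\|_Y^2\big).
\]
So $\|y\|_Y$ is bounded in terms of $\|y_0\|_Y$ and $\mathcal J(y,u)$. Moreover, $\|y\|_Y^2$ and the positive part of its derivative are integrable, and hence $\|y(t)\|_Y\to0$.

(i) The uncontrolled solution belongs to $\mathcal X_T$ for every $T$. For large $t$ it satisfies $\|y\|_{V_v}^2\le C(\cD+\cE)$. By \eqref{eq:lyap} and Theorem \ref{thm:main}(ii), this is integrable when $d\ge3$. Thus $(y,0)$ is feasible.

Along a subsequence, a minimizing sequence $(y_n,u_n)$ converges weakly in $L^2(0,\infty;V_v)\times L^2(0,\infty)$ to some $(y,u)$. It is bounded in $L^\infty(0,\infty;Y)$. By \eqref{eq:y}, the functions $t\mapsto(y_n(t),\varphi)_Y$ are equicontinuous for $\varphi\in C_0^\infty$. So we may assume that $y_n(t)\rightharpoonup y(t)$ in $Y$ for every $t$. Then $a_n\to a$ and $b_n\to b$ pointwise and boundedly. Also, the pairing of $\alpha y_n$ with a test function converges strongly in $L^2(0,T)$, which identifies the limit of $u_n\alpha y_n$. Thus $(y,u)$ satisfies \eqref{eq:y}. It is feasible by Lemma \ref{lem:basic}(a) and optimal by weak lower semicontinuity.

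(ii) We have $\partial_ty=Ly+g$ with $g=\Gamma(U*m,y)-u\nabla_v^*(\alpha(1+y))$, and
\[
|\hat g^\perp|_{-2}\le C\|y\|_Y^2+C|u|\|\alpha\|_2\|y\|_Y,\qquad j_g=\cA-u\alpha\rho.
\]
The control supplies momentum, so \eqref{eq:gamma} need not hold for $g$. However, $L$ commutes with the reflection $(x,v)\mapsto(-x,-v)$. The even part $y^e$ of $y$ therefore solves \eqref{eq:lin} with the even part $g^e$ of $g$. The momentum of $g^e$ has the Fourier transform $\frac12(\hat j_g(k)-\hat j_g(-k))$, and
\[
|\widehat{\alpha\rho}(k)-\widehat{\alpha\rho}(-k)|\le2|k|\,\||x|\alpha\rho\|_1\le K|k|.
\]
Hence $g^e$ satisfies \eqref{eq:gamma} with $\gamma=K(\|y\|_Y^2+|u|)\in L^2(0,\infty)$. Since $y^e(0)$ has the same mass as $y_0$, Lemma \ref{lem:low}(b) bounds $t^{d/4}\|y^e(t)\|_Y$ from below. As $\|y^e\|_Y\le\|y\|_Y$, the claim follows. For $d\le2$ it contradicts $y\in L^2(0,\infty;Y)$.
\end{proof}

\section{Conclusion}

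Under Assumption \ref{ass:U}, the relaxation to the Maxwellian in \cite{DFT} holds in the norm of $Y$ without smallness, smoothness or absence of vacuum, and in every dimension. For positive kernels and localized control profiles, the optimal rate $t^{-d/4}$ determines the dimensions in which the infinite-horizon problem is solvable for all integrable perturbations.

Some questions remain. Our constants depend on the solution, and we have not proved uniqueness for kernels that vanish on a set of positive measure. Kernels with infinite second moment are not covered. It would also be interesting to identify the asymptotic profile, which for $d=1$ should consist of two viscous Burgers waves, and to decide whether \eqref{eq:P} is feasible for $d\le2$ when the excess mass is zero.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) Mollification in $x$ commutes with $\partial_t+v\cdot\nabla_x$. For a mollification $y_\delta$ we have $v\cdot\nabla_xy_\delta\in L^2(0,T;Y)$, because $v_i$ maps $V_v$ to $Y$. Thus $\partial_ty_\delta\in L^2(0,T;V_v')$, the usual chain rule applies, and the transport term integrates to zero. Applying this with $\Phi(s)=s^2$ to differences shows that $(y_\delta)$ is a Cauchy family in $C([0,T];Y)$. Since $\Phi'(y_\delta)\to\Phi'(y)$ in $L^2(0,T;V_v)$, we can pass to the limit.

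(b) Add $-\delta\Delta_xy$ to the left side. The resulting form is bounded on $\{y\in V_v:\nabla_xy\in Y^d\}$, and coercive up to a multiple of $\|y\|_Y^2$. Lions' theorem provides a solution. The energy estimate is uniform in $\delta$, so a weak limit solves the problem. By (a), every solution in $L^2(0,T;V_v)$ is continuous and satisfies this estimate, which gives uniqueness.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
\emph{Step 1. Local solutions for $U>0$.} If $1+y\ge0$ and $\cH(y)\le\cH_0$, then $|\{\rho<\frac12\}|\le8\cH_0$. Therefore
\begin{equation}\label{eq:a0}
a\ge a_0:=\frac12\inf_{|E|\le8\cH_0}\int_{\R^d\setminus E}U\dd x>0.
\end{equation}
Consider the closed ball in $C([0,T];Y)$ with center $y_0$ and radius $a_0/(2\|U\|_2)$, where $T\le1$. For $y$ in this ball, the coefficients $a,b$ are uniformly bounded and $a\ge a_0/2$. Let $\mathcal Ty$ be the solution in Lemma \ref{lem:basic}(b) with these coefficients and $g=b\cdot v$. The differences of the coefficients belonging to $y_1$ and $y_2$ are bounded in $L^2\cap L^\infty$ by $C\|y_1-y_2\|_Y$. Hence
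\[
\|\mathcal Ty_1-\mathcal Ty_2\|_{\mathcal X_T}\le K\big(\sqrt T+\|\mathcal Ty_2\|_{L^2(0,T;V_v)}\big)\|y_1-y_2\|_{C([0,T];Y)}.
\]
Taking $y_2\equiv y_0$ shows that $\|\mathcal Ty\|_{L^2(0,T;V_v)}+\|\mathcal Ty-y_0\|_{C([0,T];Y)}\to0$ as $T\to0$, uniformly on the ball. So $\mathcal T$ is a contraction of the ball for small $T$, and its fixed point solves \eqref{eq:y}.

To prove positivity, use Lemma \ref{lem:basic}(a) with $\Phi(s)=r^3/(1+r)$, where $r=\max(-1-s,0)$. This function is convex and satisfies $(1+s)^2\Phi''\le6\Phi$. Young's inequality gives
\[
\ddt\iint\Phi(y)\mu\le\iint\frac{|b|^2}{4a}(1+y)^2\Phi''(y)\mu\le K\iint\Phi(y)\mu.
\]
Thus $1+y\ge0$.

\emph{Step 2. Global solutions for $U>0$.} For $s\ge-1$ take $\Phi(s)=(1+\delta)h\big(\frac{1+s+\delta}{1+\delta}\big)$, so that $\Phi''=1/(1+s+\delta)$. Letting $\delta\to0$, by monotone and dominated convergence, gives
\[
-\ddt\cH=\mathcal F-\int b\cdot j\dd x,\qquad \mathcal F=\iint a\frac{|\nabla_vy|^2}{1+y}\mu\dd x\dd v.
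\]
Since $j=\langle\nabla_vy\rangle$, expanding the square yields $\cI=\mathcal F-2\int b\cdot j+\int\rho|b|^2/a$. Two applications of the Cauchy-Schwarz inequality and the evenness of $U$ give
\[
\int\rho\frac{|b|^2}a\dd x\le\int\rho\,U*\frac{|j|^2}\rho\dd x=\int a\frac{|j|^2}\rho\dd x\le\mathcal F.
\]
Hence $-\ddt\cH\ge\frac12\cI$, which is \eqref{eq:ent}. With $\Phi(s)=s^2$ and \eqref{eq:ab} we also obtain
\begin{equation}\label{eq:growth}
\ddt\|y\|_Y^2+\|\sqrt a\,\nabla_vy\|_{Y^d}^2\le2\big(1+\|U\|_\infty\cH_0\big)\|y\|_Y^2.
\end{equation}
By \eqref{eq:a0} and \eqref{eq:growth}, $y$ stays bounded in $L^\infty(Y)\cap L^2(V_v)$ on bounded intervals. By Lemma \ref{lem:basic}(a) it extends continuously to any finite maximal time. So it is global.

Every solution in the sense of Definition \ref{def:sol} satisfies \eqref{eq:a0}, and therefore lies in $\mathcal X_T$. Uniqueness follows from the contraction estimate and continuation.

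\emph{Step 3. General kernels.} Let $y_n$ be the solution for $U_n=(1-\frac1n)U+\frac1n\chi$. The estimates \eqref{eq:ent} and \eqref{eq:growth} are uniform in $n$. By \eqref{eq:y} and the Arzel\`a-Ascoli theorem, a subsequence satisfies $y_n(t)\rightharpoonup y(t)$ in $Y$ for all $t$, with $y$ weakly continuous. Since $U_n\to U$ in $L^2$, the coefficients $a_n,b_n$ converge pointwise and boundedly on bounded time intervals. It follows that $\sqrt{a_n}\nabla_vy_n\rightharpoonup\sqrt a\nabla_vy$ and $J_n\rightharpoonup J$ in $L^2(0,T;Y^d)$, so $y$ satisfies \eqref{eq:y}. Finally, $\cH$ is weakly lower semicontinuous, and
\[
\int_0^t\cI\dd s=\sup_{\Psi\in C_0^\infty}\int_0^t\!\iint\big(2J\cdot\Psi-a(1+y)|\Psi|^2\big)\mu\dd x\dd v\dd s.
\]
For fixed $\Psi$ the integral passes to the limit. Hence $y$ obeys \eqref{eq:ent}.
\end{proof}

\end{document}
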